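\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\divg}{div}

\title{A Short Proof of Global Optimality for Mean Field Two-layer Networks with Batch Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The mean-field training dynamics of two-layer networks with batch normalization is revisited. Ma and Ying identified it with a Wasserstein gradient flow on a Riemannian manifold, and showed that its limit, when it exists, is a global minimizer if the initial support separates the two ends of the manifold. A short proof of this theorem is given under the same hypotheses. It rests on one function, the outer weight times a cutoff in the inner weight, which is eventually nondecreasing along every trajectory. Brief proofs of the Riemannian formulation and of the large width limit are also included.
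\end{abstract}

\section{Introduction}

Batch normalization (BN)~\cite{ioffe} makes the output of a neuron independent of the length of its inner weight. For two-layer networks, Ma and Ying~\cite{maying} showed that training with BN amounts to training without BN on a cylinder $\bR\times\Omega$, where $\Omega$ is an ellipsoid with a particular metric. Their analysis culminates in a global optimality theorem~\cite[Theorem 5]{maying}: if the initial distribution has compact support separating the two ends of the cylinder, then the mean-field flow can converge only to a global minimizer. Their proof checks one hypothesis and refers for the rest to Chizat and Bach~\cite[Appendix C]{cb}.

The principle, due to~\cite{cb}, is that near a non-optimal limit some neurons are driven to infinity. Such neurons need both a favorable direction and an outer weight of the right sign. If the initial distribution has full support, they are present at all times and the argument is short~\cite{ppp}. Separation, however, supplies only the direction. A neuron with the wrong sign is repelled from the favorable directions, and it may leave them before its sign changes. This is the main difficulty of the theorem.

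We treat both signs with one inequality. Let $a$ and $\bu$ be the outer and the normalized inner weight, and let $-a\,h(\bu)$ be the first variation of the loss at the limit. For a nondecreasing cutoff $\psi$, consider
\[
V(a,\bu)=a\,\psi(h(\bu)).
\]
The velocity of $\bu$ carries a factor $a$, so its contribution to $\dot V$ carries the factor $a^2$. As a result, $V$ is eventually nondecreasing whatever the sign of $a$. Read backward in time, this excludes the wrong sign. Read forward, it gives the escape.

The paper contains the following.
\begin{enumerate}
\item A proof of the global optimality theorem based on $V$ (Theorem~\ref{thm:main}). This is our main contribution. Beyond elementary analysis, it uses only the representation of solutions of a linear continuity equation by characteristics.
\item A derivation of the Riemannian formulation from the fact that normalization is an isometry from the round sphere to $\Omega$ (Proposition~\ref{prop:iso}).
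\item For completeness, a brief proof of the large width limit (Theorem~\ref{thm:width}). It is not used in the proof of Theorem~\ref{thm:main}.
\end{enumerate}

\section{Gradient flow on the normalized parameter space}

\subsection{Preliminaries}

Let $(\bx,y)$ be a random input-target pair with $\bx\in\bR^d$, $\bE\bx=0$ and $\Sigma=\bE\bx\bx^\top\succ0$. A two-layer network with population BN and activation $\sigma$ computes
\[
\frac1m\sum_{k=1}^m a_k\,\sigma\big(N(\bb_k)^\top\bx\big),
\qquad N(\bb)=\frac{\bb}{\sqrt{\bb^\top\Sigma\bb}}.
\]
As in~\cite{maying}, the inner weights $\bb_k$ are initialized on the unit sphere $\bS^{d-1}$. The normalized weight $\bu=N(\bb)$ lies on $\Omega=\{\bu:\bu^\top\Sigma\bu=1\}$. Put
\[
A_\bu=\|\bu\|^2(I-\bu\bu^\top\Sigma)(I-\Sigma\bu\bu^\top).
\]
The metric matrix of~\cite{maying} is the pseudo-inverse $A_\bu^\dagger$, multiplied on the left by the orthogonal projection onto $T_\bu\Omega$. On tangent vectors it gives the bilinear form
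\begin{equation}\label{eq:metric}
\langle\xi,\eta\rangle_\bu=\xi^\top A_\bu^\dagger\eta .
\end{equation}
The parameter space is $\cM=\bR\times\Omega$ with the product metric. We write $\nabla$ for the Euclidean gradient and $\nabla_\Omega$ for the gradient with respect to~\eqref{eq:metric}.

\subsection{Normalization as an isometry}

\begin{proposition}\label{prop:iso}
The form~\eqref{eq:metric} is a Riemannian metric, and $N$ is an isometry from the round sphere $\bS^{d-1}$ to $\Omega$. For differentiable $F:\bR^d\to\bR$, the field $\nabla(F\circ N)$ is tangent to $\bS^{d-1}$, and $N$ carries it to $\nabla_\Omega F=A_\bu\nabla F$.
\end{proposition}

\begin{proof}
The map $N:\bS^{d-1}\to\Omega$ is a diffeomorphism with inverse $\bu\mapsto\bu/\|\bu\|$. At a unit vector $\bb$, the Jacobian of $N$ in $\bR^d$ is $J=\|\bu\|(I-\bu\bu^\top\Sigma)$. Thus $A_\bu=JJ^\top$ and $\ker J=\bR\bb$. It follows that $J^\top A_\bu^\dagger J$ is the orthogonal projection onto $\bb^\perp$, so $\langle J\xi,J\eta\rangle_\bu=\xi^\top\eta$ for $\xi,\eta\perp\bb$. This proves the first assertion. The vector $\nabla(F\circ N)=J^\top\nabla F$ is orthogonal to $\bb$, hence equals the spherical gradient of $F\circ N$. Isometries preserve gradients, so $\nabla_\Omega F=JJ^\top\nabla F$.
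\end{proof}

Taking for $F$ the loss as a function of one inner weight, we see that gradient flow with BN is gradient flow without BN on $\cM$. This recovers~\cite[Proposition 1 and Theorem 2]{maying}.

\section{The continuous formulation and its limits}

\subsection{The mean-field equation}

Let $l(\cdot,y)$ be a differentiable loss with derivative $l'(\cdot,y)$. The following is~\cite[Assumption 2]{maying}, together with the integrability in $y$ that is implicit there.

\begin{assumption}\label{as:basic}
The input $\bx$ is bounded, $\sigma$ is Lipschitz, and $l'(\cdot,y)$ is Lipschitz uniformly in $y$. The variables $l(0,y)$ and $l'(0,y)$ are integrable.
\end{assumption}

The infinite-width model is defined on the set $\cP_1(\cM)$ of probability measures with $M(\rho):=\int|a|\,d\rho<\infty$. This contains the space $\cP(\cM)$ of measures with finite second moment used in~\cite{maying}. For $\rho\in\cP_1(\cM)$, set
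\begin{gather*}
f_\rho(\bx)=\int_\cM a\,\sigma(\bu^\top\bx)\,d\rho(a,\bu),\qquad
L(\rho)=\bE\, l(f_\rho(\bx),y),\\
h_\rho(\bu)=-\bE\big[l'(f_\rho(\bx),y)\,\sigma(\bu^\top\bx)\big].
\end{gather*}
The first variation of $L$ at $\rho$ is $-a\,h_\rho(\bu)$. Hence the Wasserstein gradient flow of $L$ on $\cM$ is
\begin{equation}\label{eq:flow}
\partial_t\rho_t+\divg(\rho_t v_{\rho_t})=0,\qquad
v_\rho(a,\bu)=\big(h_\rho(\bu),\ a\,\nabla_\Omega h_\rho(\bu)\big),
\end{equation}
where
\begin{equation}\label{eq:grad}
\nabla_\Omega h_\rho(\bu)=-A_\bu\,\bE\big[l'(f_\rho(\bx),y)\,\sigma'(\bu^\top\bx)\,\bx\big].
\end{equation}
(If $\sigma$ is not differentiable, \eqref{eq:grad} is a definition, with a fixed bounded Borel version of $\sigma'$.) A \emph{solution} of~\eqref{eq:flow} is a weakly continuous curve $(\rho_t)_{t\ge0}$, with $M(\rho_t)$ locally bounded, such that
\begin{equation}\label{eq:weak}
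\int\phi\,d\rho_t-\int\phi\,d\rho_0=\int_0^t\!\!\int\nabla\phi^\top v_{\rho_s}\,d\rho_s\,ds
\qquad\text{for all }t\ge0,\ \phi\in C_c^\infty(\bR^{1+d}).
\end{equation}

In the original coordinates, a neuron $(a,\bb)$ of the BN model moves along the Euclidean gradient of $a\,h_\rho(N(\bb))$, where $\rho$ is the law of the normalized parameters. By Proposition~\ref{prop:iso}, the map $\mathrm{id}\times N$ carries this field to $v_\rho$. Composing test functions with $\mathrm{id}\times N$ shows that the normalized BN dynamics satisfies~\eqref{eq:weak}, which is~\cite[Theorem 3]{maying}.

We record how $h_\rho$ depends on $\rho$. Write $\|h\|_{C^1}=\sup_\Omega|h|+\sup_\Omega\|\nabla_\Omega h\|$. Since $\bx$ is bounded and $\Omega$ is compact, the factors $\sigma(\bu^\top\bx)$ and $\sigma'(\bu^\top\bx)A_\bu\bx$ are bounded. Since $l'$ is Lipschitz, there is then a constant $C$ with
\begin{equation}\label{eq:bounds}
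|f_\rho(\bx)|\le CM(\rho),\qquad
\|h_\rho\|_{C^1}\le C(1+M(\rho)),\qquad
\|h_\rho-h_\nu\|_{C^1}\le C\,\bE|f_\rho-f_\nu|.
\end{equation}
Convergence in $W_2$ implies convergence of the integrals of continuous functions of linear growth. So if $W_2(\rho_n,\rho)\to0$, then $M(\rho_n)\to M(\rho)$, and $f_{\rho_n}\to f_\rho$ pointwise and boundedly. By dominated convergence,
\begin{equation}\label{eq:cont}
W_2(\rho_n,\rho)\to0\quad\Longrightarrow\quad\|h_{\rho_n}-h_\rho\|_{C^1}\to0 .
\end{equation}

\subsection{The limit of large width}

Let $\rho^m_t$ be the empirical measure of $m$ neurons $z_k=(a_k,\bu_k)$ that solve $\dot z_k=v_{\rho^m_t}(z_k)$. This is the gradient flow of the width $m$ network, with time rescaled by $m$. The next statement is~\cite[Theorem 4]{maying}. The proof there uses the continuity of the velocity field, which we list as a hypothesis. It is automatic if $\sigma\in C^1$.

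\begin{theorem}\label{thm:width}
Let Assumption~\ref{as:basic} hold, and let each $v_\rho$ be continuous on $\cM$. Suppose that the $\rho_0^m$ are supported in $[-r_0,r_0]\times\Omega$ and converge weakly to $\rho_0$. Then there are a solution $(\rho_t)$ of~\eqref{eq:flow} starting at $\rho_0$ and a subsequence along which $\rho^m_t\to\rho_t$ weakly for every $t$.
\end{theorem}

\begin{proof}
By~\eqref{eq:bounds}, $|\dot a_k|\le C(1+\max_j|a_j|)$. Gr\"onwall's inequality bounds the positions of all neurons, and hence their speeds, on bounded time intervals and uniformly in $m$. By the Arzel\`a--Ascoli theorem, all trajectories lie in one compact subset of $C([0,\infty),\cM)$. Their empirical measures on this compact set have a weakly convergent subsequence. Let $\rho_t$ be the marginal of the limit at time $t$. This curve is weakly continuous, and $\rho^m_t\to\rho_t$ weakly. For bounded $t$ all supports lie in one compact set, so the convergence also holds in $W_2$. By~\eqref{eq:cont}, $v_{\rho^m_t}$ converges locally uniformly to the continuous field $v_{\rho_t}$. Each $\rho^m$ satisfies~\eqref{eq:weak} by the chain rule, and dominated convergence in $s$ gives~\eqref{eq:weak} for $\rho$.
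\end{proof}

\subsection{Global optimality of the long time limit}

\begin{assumption}\label{as:conv}
\leavevmode
\begin{enumerate}
\item The activation $\sigma$ is differentiable, with Lipschitz derivative.
\item The loss $l(\cdot,y)$ is convex.
\item For the limit $\rho_\infty$ below, the set of critical values of $h_{\rho_\infty}:\Omega\to\bR$ has empty interior.
\end{enumerate}
\end{assumption}

These conditions follow from~\cite[Assumption 3]{maying}. There, the regular values of every $-h_\rho$ are required to be dense in its range, which rules out an interval of critical values. A point is critical when the differential vanishes there, so the third condition does not depend on the metric.

\begin{theorem}[{\cite[Theorem 5]{maying}}]\label{thm:main}
Let $(\rho_t)$ be a solution of~\eqref{eq:flow} with $W_2(\rho_t,\rho_\infty)\to0$ as $t\to\infty$, and let Assumptions~\ref{as:basic} and~\ref{as:conv} hold. Suppose that $\supp\rho_0\subset[-r_0,r_0]\times\Omega$, and that every continuous path in $\cM$ from $\{-r_0\}\times\Omega$ to $\{r_0\}\times\Omega$ meets $\supp\rho_0$. Then $\rho_\infty$ is a global minimizer of $L$.
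\end{theorem}

We use the method of characteristics in the following form~\cite[Proposition 8.1.8]{ags}. Let a weakly continuous curve $(\mu_t)_{0\le t\le\tau}$ of probability measures on $\bR^n$ solve $\partial_t\mu_t+\divg(\mu_tw_t)=0$ in distributions. Suppose that the Borel field $w_t$ is bounded and Lipschitz on each compact set, uniformly in $t$, and that $\int_0^\tau\!\int\|w_t\|\,d\mu_t\,dt<\infty$. Then $\mu_t$ is the image of $\mu_0$ under the flow of $w$.

\begin{proof}
Write $h_t=h_{\rho_t}$ and $h=h_{\rho_\infty}$. The moment $M(\rho_t)$ is locally bounded and convergent, hence bounded. By~\eqref{eq:bounds} and~\eqref{eq:cont}, we have $|h_t|\le B$ on $\Omega$ for a constant $B$, and $h_t\to h$ in $C^1$.

Since $\sigma'$ is Lipschitz, the formulas for $v_{\rho_t}$ define a field on $\bR^{1+d}$ that is bounded and Lipschitz on compact sets, uniformly in $t$. On $\cM$ it is tangent and of size $O(1+|a|)$. Its trajectories on $\cM$ solve
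\begin{equation}\label{eq:ode}
\dot a=h_t(\bu),\qquad \dot\bu=a\,\nabla_\Omega h_t(\bu).
\end{equation}
They cannot blow up in either time direction, because $|\dot a|\le B$ and $\Omega$ is compact. So the flow maps $X_t:\cM\to\cM$ are homeomorphisms, and $\rho_t=(X_t)_\#\rho_0$.

It suffices to show that $h=0$ on $\Omega$. Indeed, convexity then gives, for every $\nu\in\cP_1(\cM)$,
\[
L(\nu)-L(\rho_\infty)\ \ge\ \bE\big[l'(f_{\rho_\infty},y)(f_\nu-f_{\rho_\infty})\big]
=-\int a\,h(\bu)\,d(\nu-\rho_\infty)=0 .
\]
Suppose instead that $h(\bu_*)\neq0$ for some $\bu_*\in\Omega$. We show that~\eqref{eq:ode} and the hypotheses on $\rho_0$ force $M(\rho_t)\to\infty$. They are unchanged when $a$, $h_t$ and $h$ all change sign, so we may assume $h(\bu_*)>0$.

\medskip\noindent\emph{Step 1: a monotone quantity.}
The critical values of $h$ form a compact set with empty interior, so they avoid some interval $[\alpha,\beta]$ with $0<\alpha<\beta<h(\bu_*)$. Let $\delta=\alpha/2$. As $h_t\to h$ in $C^1$, and $\nabla_\Omega h\ne0$ on the compact set $\{\alpha\le h\le\beta\}$, there is $t_0$ such that for all $t\ge t_0$,
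\[
h_t\ge\delta\ \text{ on }\{h\ge\alpha\},\qquad
\langle\nabla_\Omega h,\nabla_\Omega h_t\rangle\ge0\ \text{ on }\{\alpha\le h\le\beta\}.
\]
Take a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,\alpha]$ and $1$ on $[\beta,\infty)$, and put $V(a,\bu)=a\,\psi(h(\bu))$. Along every trajectory, for almost every $t\ge t_0$,
\begin{gather}
\dot V=\psi(h(\bu))\,h_t(\bu)+a^2\,\psi'(h(\bu))\,\langle\nabla_\Omega h,\nabla_\Omega h_t\rangle_\bu
\ \ge\ \delta\,\psi(h(\bu))\ \ge\ 0,\label{eq:mono}\\
\dot a\ge\delta\quad\text{whenever }V\ne0.\label{eq:speed}
\end{gather}

\medskip\noindent\emph{Step 2: backward in time.}
Fix $t_1$ with $\delta(t_1-t_0)>r_0+Bt_0$. The first coordinate of the path $\lambda\mapsto X_{t_1}^{-1}(\lambda,\bu_*)$, $\lambda\in\bR$, differs from $\lambda$ by at most $Bt_1$, so it takes both values $\pm r_0$. Hence the path contains a point $z\in\supp\rho_0$.

The trajectory $(a(t),\bu(t))=X_t(z)$ has $\bu(t_1)=\bu_*$. Thus $\psi(h(\bu(t)))=1$ for $t$ near $t_1$, and~\eqref{eq:mono} gives
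\[
V(X_t(z))<V(X_{t_1}(z))=a(t_1)\qquad\text{for }t_0\le t<t_1 .
\]
If $a(t_1)\le0$, then $V<0$ along the trajectory throughout $[t_0,t_1)$, and~\eqref{eq:speed} yields
\[
a(t_1)\ \ge\ a(t_0)+\delta(t_1-t_0)\ \ge\ -r_0-Bt_0+\delta(t_1-t_0)\ >\ 0,
\]
which is absurd. Therefore $V(X_{t_1}(z))>0$.

\medskip\noindent\emph{Step 3: forward in time.}
The open set $U=\{V\circ X_{t_1}>0\}$ contains $z\in\supp\rho_0$, so $\rho_0(U)>0$. A trajectory that starts in $U$ has $a(t_1)>0$, and by~\eqref{eq:mono} it keeps $V>0$ for all $t\ge t_1$. By~\eqref{eq:speed} it satisfies $a(t)\ge\delta(t-t_1)$. Hence
\[
M(\rho_t)\ \ge\ \rho_0(U)\,\delta\,(t-t_1)\ \longrightarrow\ \infty,
\]
contradicting the boundedness of $M(\rho_t)$.
\end{proof}

\section{Discussion}

\subsection{What the monotone quantity replaces}

The argument of~\cite[Appendix C]{cb}, on which~\cite{maying} relies, has three parts. The first builds an escape region from a regular sublevel set and studies the flow at its boundary. The second shows, by topological degree, that separation persists in time. The third brings mass into the escape region when the available neurons have the wrong sign, by a case analysis on the outer weight and a perturbation lemma near a critical point. (That appendix also covers nonsmooth regularizers and unbounded domains, which do not occur here.)

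In our proof, the first and third parts are both consequences of~\eqref{eq:mono}. This inequality holds on all of $\cM$, so there are no boundaries or exit times to examine. No neuron has to be steered through $a=0$ either: we select a neuron by its direction at a late time, and its past shows that its sign is already right. Of the second part, only the preimage of a single line remains.

\subsection{The hypotheses that are used}

The bound on $l'$ over sublevel sets, assumed in~\cite{maying}, plays no role. Convergence in $W_1$ would suffice, since it gives both~\eqref{eq:cont} and the bound on $M(\rho_t)$. The condition on critical values is needed only at the limit. By Sard's theorem it holds automatically when $\sigma$ is also of class $C^{d-1}$. As in~\cite{cb,maying}, the convergence of the flow is a hypothesis.

\section{Related work}

The model, the metric~\eqref{eq:metric} and the statements of Theorems~\ref{thm:width} and~\ref{thm:main} are due to Ma and Ying~\cite{maying}. An earlier Riemannian treatment of BN, based on scale invariance, is~\cite{cho}. Mean-field limits of two-layer networks were developed in~\cite{cb,mei}, among other works. The use of empirical measures on path space in Theorem~\ref{thm:width} is a classical device for interacting particles~\cite{sznitman}.

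The closest antecedent of our main proof is Chizat and Bach~\cite[Theorem 3.5]{cb}. From it we take the separation condition, the plan of contradicting convergence by an escape of mass, and the use of a regular level of the limiting potential. For $2$-homogeneous models with full support, Bach and Chizat~\cite{bc} give a short proof by following the mass of a regular sublevel set. The integral of $V$ is a signed and smoothed analogue of that mass, although we use $V$ along individual trajectories. Pulling a path back by the inverse flow, in place of a degree argument, appears in Ding, Chen, Li and Wright~\cite[Appendix D]{ding}, where it is used to propagate separation. Nguyen and Pham~\cite{np} also exploit the fact that every inner weight stays occupied, starting from supports that contain the graph of a continuous function. Recently, Petit, Poon and Peyr\'e~\cite{ppp} isolated the escape principle, corrected its construction on unbounded domains and extended it to vector outer weights. They assume full initial support, so the question settled in Step 2 does not arise for them, and their theorem does not cover the compactly supported initializations considered here. What we add to these works is the inequality~\eqref{eq:mono}, valid for both signs of $a$, and its use in both time directions.

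\section{Conclusion}

Batch normalization transports the round metric of the sphere to an ellipsoid determined by the data. On the resulting cylinder, a non-optimal limit of the mean-field flow would make the function $a\,\psi(h(\bu))$ eventually nondecreasing along all trajectories. Together with separation, this sends a positive mass of neurons to infinity. Hence every limit of the flow is a global minimizer.

\begin{thebibliography}{99}

\bibitem{ags}
Luigi Ambrosio, Nicola Gigli, and Giuseppe Savar\'e.
\newblock {\em Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
\newblock Birkh\"auser, second edition, 2008.

\bibitem{bc}
Francis Bach and L\'ena\"ic Chizat.
\newblock Gradient descent on infinitely wide neural networks: Global convergence and generalization.
\newblock {\em arXiv:2110.08084}, 2021.

\bibitem{cb}
L\'ena\"ic Chizat and Francis Bach.
\newblock On the global convergence of gradient descent for over-parameterized models using optimal transport.
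\newblock In {\em Advances in Neural Information Processing Systems}, 2018. arXiv:1805.09545.

\bibitem{cho}
Minhyung Cho and Jaehyung Lee.
\newblock Riemannian approach to batch normalization.
\newblock {\em arXiv:1709.09603}, 2017.

\bibitem{ding}
Zhiyan Ding, Shi Chen, Qin Li, and Stephen Wright.
\newblock On the global convergence of gradient descent for multi-layer ResNets in the mean-field regime.
\newblock {\em arXiv:2110.02926}, 2021.

\bibitem{ioffe}
Sergey Ioffe and Christian Szegedy.
\newblock Batch normalization: Accelerating deep network training by reducing internal covariate shift.
\newblock In {\em International Conference on Machine Learning}, pages 448--456, 2015.

\bibitem{maying}
Chao Ma and Lexing Ying.
\newblock A Riemannian mean field formulation for two-layer neural networks with batch normalization.
\newblock {\em arXiv:2110.08725}, 2021.

\bibitem{mei}
Song Mei, Andrea Montanari, and Phan-Minh Nguyen.
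\newblock A mean field view of the landscape of two-layer neural networks.
\newblock {\em Proceedings of the National Academy of Sciences}, 115(33):E7665--E7671, 2018.

\bibitem{np}
Phan-Minh Nguyen and Huy Tuan Pham.
\newblock A rigorous framework for the mean field limit of multilayer neural networks.
\newblock {\em arXiv:2001.11443}, 2020.

\bibitem{ppp}
Romain Petit, Clarice Poon, and Gabriel Peyr\'e.
\newblock On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities.
\newblock {\em arXiv:2605.10775}, 2026.

\bibitem{sznitman}
Alain-Sol Sznitman.
\newblock Topics in propagation of chaos.
\newblock In {\em \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Mathematics 1464, pages 165--251. Springer, 1991.

\end{thebibliography}

\end{document}
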